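\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{{\rm d}}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Qv}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\tK}{\widetilde K}

\begin{document}

\title[Data assimilation for 2D stochastic Navier--Stokes equations]
{A short proof of convergence of continuous data assimilation
for 2D stochastic Navier--Stokes equations}
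\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bessaih, Ferrario, Landoulsi and Zanella studied the nudging algorithm for
the Navier--Stokes equations in a bounded planar domain, driven by a Lipschitz
multiplicative noise. Their main theorem gives mean-square convergence rates
when the nudging parameter lies between a threshold fixed by the forcing and a
bound fixed by the resolution of the observations. The noise coefficient may be
bounded, sublinear, or of linear growth that is small relative to the viscosity.

We prove this theorem in all three cases by applying the It\^o formula to one
scalar process: the energy of the two flows plus a logarithm of their rescaled
distance. No preliminary moment bounds or tail estimates are needed. Under the
same hypotheses, the argument gives a stretched exponential rate for sublinear
noise, a larger range of powers for linear noise, and almost sure exponential
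convergence.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The state of a fluid can usually be measured only on a coarse spatial scale.
Continuous data assimilation seeks to recover the finer scales by feeding the
measurements into the equations of motion. In the algorithm of Azouani, Olson
and Titi \cite{AOT}, a second copy of the equations is started from an
arbitrary velocity and is pushed towards the observations by a linear feedback.
The method works because, as Foias and Prodi \cite{FP} discovered, finitely many
degrees of freedom determine the long-time behavior of a planar viscous flow.

For a randomly forced fluid, the true velocity $u$ and the assimilated velocity
$U$ solve equations of the form
\[
\dd u=F(u)\,\dd t+G(u)\,\dd W,\qquad
\dd U=\big[F(U)-\mu R_h(U-u)\big]\,\dd t+G(U)\,\dd W .
\]
Here $F$ is the Navier--Stokes vector field, $R_h$ is the observation operator
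at resolution $h$, and $\mu$ is the nudging parameter. Bessaih, Ferrario,
Landoulsi and Zanella \cite[Theorem 4.2]{BFLZ} gave explicit conditions on
$\mu$ and $h$ under which the mean-square error $\EE\|u(t)-U(t)\|_H^2$ tends to
zero. The rate is exponential if $G$ is bounded, and faster than every power if
$G$ is sublinear. If $G$ grows linearly and the viscosity is large enough, it
is polynomial with a limited range of powers.

Estimates of this kind first arose in ergodic theory; see Odasso \cite{Od} for
bounded multiplicative noise. The proof in \cite{BFLZ} follows Ferrario and
Zanella \cite{FZ}, who treated unbounded noise by adapting an argument of
Glatt-Holtz, Martinez and Richards \cite{GMR}. One stops the system when the
accumulated enstrophy of $u$ crosses a line, and bounds the error on the event
that this never happens. The probability of a crossing is estimated by a
separate martingale argument for each growth condition. On the event of a
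crossing, the error is controlled by higher moments of $u$ and $U$, which must
be bounded uniformly in time. These steps occupy Lemma 4.3, Corollary 4.4,
Proposition 4.5 and Lemmas A.3--A.7 of \cite{BFLZ}. The later works
\cite{Ki1,Ki2,Bu} on related fluid models also use this stopping time method,
and we know of no other proof of the theorem.

\subsection{Summary of the method and main results}
We replace all of these steps by a computation with the scalar process
\[
Y=E+\log\big(1+e^{\kappa t}\|U-u\|_H^2\big),\qquad
E=\eps+\nu^{-2}\big(\|u\|_H^2+\eps\|U\|_H^2\big),
\]
where $\nu$ is the viscosity and $\kappa,\eps>0$ are small. The difficulty of
the problem is that the error may grow at the random rate
$\|\nabla u\|_{L^2}^2/(2\nu)$. The logarithm turns this rate into an additive
term, which the dissipation of $E$ cancels at each instant. When $Y$ is large,
the remaining drift is negative and proportional to $E$, and it absorbs the
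It\^o correction of a suitable increasing function $\phi(Y)$. Thus
$\EE\phi(Y(t))$ grows at most linearly. Since $Y(t)$ is at least of order $t$
unless the error is exponentially small, the theorem follows. The growth of $G$
only decides how fast $\phi$ may increase.

Assume that $G$ is Lipschitz and that $\mu_*<\mu\le\nu/(c_0h^2)$, where $c_0$
is the interpolation constant in \eqref{interp} and $\mu_*$, defined in
\eqref{mu}, does not exceed the thresholds of \cite{BFLZ}. Let $\lambda_1$ be
the first Stokes eigenvalue. We obtain the following bounds on the mean-square
error (Theorem \ref{main}).
\begin{itemize}
\item[(i)] If $G$ is bounded, it is $O(e^{-ct})$.
\item[(ii)] If $G$ grows at most like $\|v\|_H^\gamma$ with $0<\gamma<1$, it is
$O(e^{-ct^{1-\gamma}})$.
\item[(iii)] If $\|G(v)\|_{HS}^2\le K_L+\tK_L\|v\|_H^2$ and
$\nu\lambda_1>3\tK_L$, it is $O(t^{-p})$ for all
$p<\frac{\nu\lambda_1}{2\tK_L}-\frac32$.
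\end{itemize}
This contains \cite[Theorem 4.2]{BFLZ}; see Remark \ref{compare}. In each of
these cases the error also decays exponentially along almost every path
(Theorem \ref{pathwise}). In \cite{BFLZ} this is proved for additive noise,
while for multiplicative noise almost sure convergence is considered only along
sequences of times.

The ingredients have a history. The differential inequality for the error is
the one in \cite{AOT,BFLZ}, except that we keep track of the constant in
Ladyzhenskaya's inequality. Compensating the growth of a distance by an
exponential of the energy is an idea of Hairer and Mattingly \cite{HM}. The
closest precedent is the premetric of Butkovsky, Kulik and Scheutzow
\cite[Section 4]{BKS}, a small power of the distance times such an exponential;
for bounded noise, our $\phi(Y)$ is a time-dependent variant of it. Logarithms
of norms are classical in stochastic stability \cite{Kh}, and powers and
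stretched exponentials are the usual test functions in subgeometric drift
conditions \cite{DFG}. Our contribution is the choice of $Y$. It contains the
energy of both flows, and its logarithmic part is nonnegative. These two
features let it handle unbounded noise and the full second moment of the error
at once.

\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the setting. Section \ref{sec:mult} proves
convergence for multiplicative noise, first in expectation and then pathwise.
Section \ref{sec:add} records the consequences for additive noise.

\section{Mathematical setting}\label{sec:setting}

\subsection{Notations}
We work on a filtered probability space satisfying the usual conditions, which
carries a cylindrical Wiener process $W$ on a separable Hilbert space
$\mathcal U$. For a real It\^o process $X$ with
$\dd X=b\,\dd t+(\sigma,\dd W)_{\mathcal U}$, we write
\[
\Dr X=b,\qquad \Qv X=\|\sigma\|_{\mathcal U}^2 .
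\]
Thus $\Dr\phi(X)=\phi'(X)\Dr X+\frac12\phi''(X)\Qv X$ for $\phi$ of class
$C^2$. Inequalities involving $\Dr$ or $\Qv$ hold
$\dd t\otimes\PP$-almost everywhere. The letters $c,C$ denote positive
deterministic constants that may change from line to line. They may depend on
all the data and on the parameters we fix, but never on time.

\subsection{Functional spaces and operators}
Let $D\subset\mathbb R^2$ be a bounded domain with smooth boundary. The spaces
$H$ and $V$ are the closures, in $[L^2(D)]^2$ and $[H^1(D)]^2$ respectively, of
the smooth divergence-free fields with compact support in $D$. Their norms are
$\|v\|_H=\|v\|_{L^2}$ and $\|v\|_V=\|\nabla v\|_{L^2}$. We write $\Pi$ for the
orthogonal projection of $[L^2(D)]^2$ onto $H$, and
$\langle\cdot,\cdot\rangle$ for the duality between $V^*$ and $V$. The Stokes
operator and the convection term are given, for $v,w,z\in V$, by
\[
\langle Av,w\rangle=\int_D\nabla v:\nabla w,\qquad
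\langle B(v,w),z\rangle=\int_D(v\cdot\nabla)w\cdot z .
\]
We have $\langle B(v,w),w\rangle=0$, and the inequalities of Poincar\'e and
Ladyzhenskaya read
\begin{equation}\label{PL}
\lambda_1\|v\|_H^2\le\|v\|_V^2,\qquad
\|v\|_{L^4}^4\le\tfrac12\|v\|_H^2\|v\|_V^2,\qquad v\in V.
\end{equation}
To check the constant $\frac12$, take $v$ smooth with compact support, multiply
the two bounds $|v(x)|^2\le\int_{\mathbb R}|v|\,|\partial_iv|\,\dd x_i$,
$i=1,2$, and integrate. This gives
$\|v\|_{L^4}^4\le\|v\|_{L^2}^2\|\partial_1v\|_{L^2}\|\partial_2v\|_{L^2}$.

\subsection{Assumptions on the stochastic term}
Let $\|\cdot\|_{HS}$ be the norm of the space $L_{HS}(\mathcal U,H)$ of
Hilbert--Schmidt operators. The hypotheses on the noise are those of
\cite{BFLZ}.

\begin{Assumption}\label{ass}
The map $G:H\to L_{HS}(\mathcal U,H)$ satisfies
$\|G(v)-G(w)\|_{HS}^2\le L\|v-w\|_H^2$ for all $v,w\in H$, and one of the
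following bounds holds for all $v\in H$:
\begin{itemize}
\item[(B)] $\|G(v)\|_{HS}^2\le K_B$;
\item[(S)] $\|G(v)\|_{HS}^2\le K_S+\tK_S\|v\|_H^{2\gamma}$, with $0<\gamma<1$;
\item[(L)] $\|G(v)\|_{HS}^2\le K_L+\tK_L\|v\|_H^2$.
\end{itemize}
All the constants are nonnegative.
\end{Assumption}

We set $\gamma=0$ in case (B) and $\gamma=1$ in case (L). In every case
\begin{equation}\label{growth}
\|G(v)\|_{HS}^2\le K+\tK\|v\|_H^2 ,
\end{equation}
where, by Young's inequality in case (S), we may and do take
\begin{equation}\label{K}
(K,\tK)=
\begin{cases}
(K_B,\,0)&\text{in case (B)},\\[1mm]
\Big(K_S+(1-\gamma)\big(\frac{2\gamma}{\nu\lambda_1}\big)^{\frac{\gamma}{1-\gamma}}
\tK_S^{\frac1{1-\gamma}},\ \frac{\nu\lambda_1}{2}\Big)&\text{in case (S)},\\[2mm]
(K_L,\,\tK_L)&\text{in case (L)}.
\end{cases}
\end{equation}

\subsection{Interpolant operators}
The observations are described by a linear map $R_h:V\to[L^2(D)]^2$ such that
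\begin{equation}\label{interp}
\|v-R_hv\|_{L^2}^2\le c_0h^2\|v\|_V^2,\qquad v\in V.
\end{equation}

\begin{remark}
In \cite[(2.5)]{BFLZ} the norm on the right is denoted as the $H^1$-norm, and
on $V$ it is taken to be the gradient norm; see the proof of Lemma 4.3 there.
We use the same convention. A bound in terms of $\|v\|_H^2+\|v\|_V^2$ implies
\eqref{interp} with $c_0(1+\lambda_1^{-1})$ in place of $c_0$.\footnote{Some
change of constant is necessary. The map $R_h=-{\rm Id}$ satisfies the
inhomogeneous bound with $c_0h^2=4$. Take $\mu=\nu/4$, $f=0$, $G=0$ and $u=0$.
A large disc has a rotationally symmetric Stokes eigenfunction $w$ with
$B(w,w)=0$ and eigenvalue $\lambda<1/4$, and then
$U(t)=e^{\nu(1/4-\lambda)t}w$ is an unbounded solution of \eqref{DA}.}
\end{remark}

\section{Data assimilation: the multiplicative noise case}\label{sec:mult}

Fix $\nu>0$, $f\in V^*$ and $u_0,U_0\in H$. The Navier--Stokes equation and the
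data assimilation equation are
\begin{align}
\dd u+[\nu Au+B(u,u)]\,\dd t&=f\,\dd t+G(u)\,\dd W,& u(0)&=u_0,\label{NS}\\
\dd U+[\nu AU+B(U,U)]\,\dd t&=[f-\mu\Pi R_h(U-u)]\,\dd t+G(U)\,\dd W,&
U(0)&=U_0.\label{DA}
\end{align}
A solution is an adapted process that satisfies its equation in $V^*$ and has
paths in $C([0,\infty);H)\cap L^2_{loc}([0,\infty);V)$. For well-posedness see
\cite[Theorem 3.6]{FZ} and \cite[Section 4]{BFLZ}. We use no property of $u$
and $U$ beyond this definition.

Our only tool from the theory of stochastic PDEs is the It\^o formula for the
squared norm (\cite[Theorem 4.2.5]{LR}, after localization). Let $v$ be an
adapted process with paths as above, and let $\dd v=\Phi\,\dd t+\Sigma\,\dd W$,
where $\Phi$ and $\Sigma$ are progressively measurable with locally square
integrable paths in $V^*$ and $L_{HS}(\mathcal U,H)$. Then
\begin{equation}\label{Ito}
\dd\|v\|_H^2=\big(2\langle\Phi,v\rangle+\|\Sigma\|_{HS}^2\big)\,\dd t
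+2(v,\Sigma\,\dd W)_H .
\end{equation}
Since $\|B(v,v)\|_{V^*}\le\|v\|_{L^4}^2$, the formula applies to $u$, to $U$
and to the error $r=U-u$.

\subsection{Convergence in expectation}

\begin{theorem}\label{main}
Let Assumption \ref{ass} and \eqref{interp} hold, and let $u$ and $U$ solve
\eqref{NS} and \eqref{DA}. With $K$ given by \eqref{K}, suppose that
\begin{equation}\label{mu}
\mu_*:=L+\frac1{\nu^2}\Big(K+\frac2\nu\|f\|_{V^*}^2\Big)<\mu\le\frac{\nu}{c_0h^2}.
\end{equation}
Then the following bounds hold for all $t\ge1$.
\begin{itemize}
\item[(i)] In case {\rm(B)}, $\EE\|u(t)-U(t)\|_H^2\le Ce^{-ct}$.
\item[(ii)] In case {\rm(S)}, $\EE\|u(t)-U(t)\|_H^2\le Ce^{-ct^{1-\gamma}}$.
\item[(iii)] In case {\rm(L)}, if $\nu\lambda_1>3\tK_L$, then
$\EE\|u(t)-U(t)\|_H^2\le C_p\,t^{-p}$ for every
$p\in\big(0,\frac{\nu\lambda_1}{2\tK_L}-\frac32\big)$. When $\tK_L=0$, every
$p>0$ is allowed.
\end{itemize}
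\end{theorem}

\begin{remark}\label{compare}
Theorem 4.2 of \cite{BFLZ} has the same upper bound on $\mu$. In the notation
\eqref{K}, it requires $\mu-L$ to exceed
\[
\frac{2}{\nu^2}\Big(K+\frac{\|f\|_{V^*}^2}{\nu}\Big),\qquad
\frac{2}{\nu^2}\Big(1+K+\frac{2\|f\|_{V^*}^2}{\nu}\Big),\qquad
\frac{2}{\nu(\nu-\tK_L/\lambda_1)}\Big(1+K+\frac{\|f\|_{V^*}^2}{\nu}\Big)
\]
in cases (B), (S), (L) respectively. Each of these numbers is at least
$\mu_*-L$. Its conclusions are exponential decay in case (B) and decay of every
polynomial order in case (S), which follow from (i) and (ii). In case (L) it
assumes $\Lambda:=\nu\lambda_1/\tK_L>6$ and asserts the rate $t^{-p}$ for
$p<\frac\Lambda4-\frac12$. This follows from (iii), because
$\frac\Lambda4-\frac12\le\frac\Lambda2-\frac32$ for $\Lambda\ge4$. Hence
Theorem \ref{main} implies all three parts of that theorem.
\end{remark}

For the rest of this section we assume Assumption \ref{ass}, \eqref{interp},
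\eqref{mu} and $\tK<\nu\lambda_1$. The last condition is automatic in cases (B)
and (S). Fix
\[
0<\kappa<\mu-\mu_*,\qquad 0<\delta<\nu\lambda_1-\tK,
\]
and for $\eps>0$ define
\begin{equation}\label{Y}
E=\eps+\frac{\|u\|_H^2+\eps\|U\|_H^2}{\nu^2},\qquad
Z=e^{\kappa t}\|r\|_H^2,\qquad Y=E+\log(1+Z).
\end{equation}
Then $\eps\le E\le Y$, and $Y$ controls the error in two ways:
\begin{equation}\label{two}
\|r\|_H^2\le e^{Y-\kappa t},\qquad \|r\|_H^2\le CY .
\end{equation}
The next lemma is the only place where the equations are used.

\begin{lemma}\label{drift}
If $\eps$ is small enough, there are constants $\beta\ge0$ and $C$ such that
\begin{equation}\label{DQ}
\Dr Y\le\Big(-\delta+\frac CY\Big)E,\qquad
\Qv Y\le4\Big(\beta+\frac CY\Big)Y^\gamma E .
\end{equation}
In case {\rm(L)} one can take $\beta=\tK_L$.
\end{lemma}

\begin{proof}
\emph{Energy inequalities.}
By \eqref{interp}, the bound $\mu c_0h^2\le\nu$ and Young's inequality, every
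$v\in V$ satisfies
\begin{equation}\label{feedback}
-2\mu(\Pi R_hv,v)_H\le2\sqrt{\mu\nu}\,\|v\|_V\|v\|_H-2\mu\|v\|_H^2
\le\min\Big\{\nu\|v\|_V^2-\mu\|v\|_H^2,\ \frac\nu2\|v\|_V^2\Big\}.
\end{equation}
Since $B(U,U)-B(u,u)=B(U,r)+B(r,u)$, we get from \eqref{PL} that
\[
2|\langle B(U,U)-B(u,u),r\rangle|\le2\|r\|_{L^4}^2\|u\|_V
\le\nu\|r\|_V^2+\frac1{2\nu}\|u\|_V^2\|r\|_H^2 .
\]
Formula \eqref{Ito} and the first bound in the minimum in \eqref{feedback}
therefore give
\begin{equation}\label{er}
\Dr\|r\|_H^2\le\Big(\frac1{2\nu}\|u\|_V^2+L-\mu\Big)\|r\|_H^2 .
\end{equation}
Put $a=\nu-\tK/\lambda_1$. Using \eqref{Ito}, \eqref{growth}, \eqref{PL} and
$2\langle f,u\rangle\le\frac\nu2\|u\|_V^2+\frac2\nu\|f\|_{V^*}^2$, we find
\begin{equation}\label{eu}
\Dr\|u\|_H^2\le-\Big(a+\frac\nu2\Big)\|u\|_V^2+\nu^2(\mu_*-L).
\end{equation}
We repeat this for $U$ with the force $f+\mu\Pi R_hu$, whose $V^*$-norm is at
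most $C(1+\|u\|_V)$. By \eqref{feedback}, the remaining term $-\mu\Pi R_hU$
contributes at most $\frac\nu2\|U\|_V^2$. Hence, with $C_1$ independent of
$\eps$,
\begin{equation}\label{eU}
\Dr\|U\|_H^2\le-a\|U\|_V^2+C_1\big(1+\|u\|_V^2\big).
\end{equation}

\emph{The drift of $Y$.}
Let $m=\mu-L-\kappa>0$. Choose $\eps$ so small that
$(a-\eps C_1)\lambda_1\ge\delta$ and
$\eps(C_1\nu^{-2}+\delta)\le\mu-\mu_*-\kappa$. Then \eqref{eu}, \eqref{eU} and
the Poincar\'e inequality yield
\[
\Dr E\le-\frac1{2\nu}\|u\|_V^2+\mu_*-L+\frac{\eps C_1}{\nu^2}-\delta(E-\eps)
\le-\frac1{2\nu}\|u\|_V^2+m-\delta E .
\]
By \eqref{er} and the concavity of the logarithm,
\[
\Dr\log(1+Z)\le\frac{Z}{1+Z}\Big(\frac1{2\nu}\|u\|_V^2-m\Big)
\le\frac1{2\nu}\|u\|_V^2-m+\frac m{1+Z}.
\]
Adding the two lines gives $\Dr Y\le-\delta E+m/(1+Z)$. The first bound in
\eqref{DQ} follows, because $Y/(1+Z)\le E+1\le(1+\eps^{-1})E$.

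\emph{The quadratic variation of $Y$.}
By \eqref{Ito} and the Lipschitz condition, $\Qv\log(1+Z)\le4L$. The triangle
and Cauchy--Schwarz inequalities give
\[
\Qv Y\le4\Big(\sqrt L+\frac{\|u\|_H\|G(u)\|_{HS}+\eps\|U\|_H\|G(U)\|_{HS}}{\nu^2}\Big)^2
\le4E\Big(\frac L\eps+\frac{\|G(u)\|_{HS}^2+\eps\|G(U)\|_{HS}^2}{\nu^2}\Big).
\]
Recall that $\eps\le E\le Y$. In cases (B) and (S), the last bracket is
therefore at most $\beta Y^\gamma$ for some $\beta$. In case (L), it is at most
$C+\tK_LY$.
\end{proof}

We fix such an $\eps$. Given $\theta>0$, define for $y>0$
\begin{equation}\label{phi}
\phi(y)=
\begin{cases}
\exp(\theta y^{1-\gamma})&\text{in cases (B) and (S)},\\
y^{1+\theta}&\text{in case (L)}.
\end{cases}
\end{equation}

\begin{prop}\label{super}
If $2\beta\theta<\delta$, there is a constant $C_2>0$ such that
$\phi(Y(t))-C_2t$ is a supermartingale.
\end{prop}

\begin{proof}
In every case $\phi'>0$ and $\phi''(y)\le\theta y^{-\gamma}\phi'(y)$. So
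\eqref{DQ} gives
\[
\Dr\phi(Y)\le\phi'(Y)\Big(\Dr Y+\frac\theta2\,Y^{-\gamma}\Qv Y\Big)
\le\phi'(Y)\,E\,\Big(2\beta\theta-\delta+\frac CY\Big).
\]
The right-hand side is negative when $Y$ exceeds some constant $y_0$. Otherwise
$\eps\le E\le Y\le y_0$, and it is at most a constant $C_2$. Thus
$\phi(Y(t))-C_2t$ is a local supermartingale. Its initial value is
deterministic and it is bounded below by $-C_2t$, so it is a supermartingale by
Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $2\beta\theta<\delta$. Let $t\ge1$ and $s=\kappa t/2$. The
function $y/\phi(y)$ is positive, continuous and eventually decreasing, so
$y/\phi(y)\le Cs/\phi(s)$ for all $y\ge s$. We use the first bound in
\eqref{two} if $Y(t)\le s$, and the second if $Y(t)>s$. This gives
\[
\|r(t)\|_H^2\le e^{-s}+\frac{Cs}{\phi(s)}\,\phi(Y(t)).
\]
By Proposition \ref{super}, $\EE\phi(Y(t))\le\phi(Y(0))+C_2t$. Therefore
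\begin{equation}\label{rate}
\EE\|r(t)\|_H^2\le e^{-\kappa t/2}+\frac{Ct^2}{\phi(\kappa t/2)} .
\end{equation}
Parts (i) and (ii) follow by taking any $\theta>0$ with $2\beta\theta<\delta$.
For (iii), take $\theta=p+1$. The condition on $p$ says exactly that
$2\tK_L\theta<\nu\lambda_1-\tK_L$, so we may choose $\delta$ strictly between
these two numbers at the outset. Since $\beta=\tK_L$ and $\phi(y)=y^{p+2}$, the
bound \eqref{rate} applies and gives the rate $t^{-p}$.
\end{proof}

\subsection{Pathwise convergence}
The same supermartingale also controls individual paths.

\begin{theorem}\label{pathwise}
Let Assumption \ref{ass}, \eqref{interp} and \eqref{mu} hold, and let $u$ and
$U$ solve \eqref{NS} and \eqref{DA}. In case {\rm(L)} assume also that
$\nu\lambda_1>\tK_L$. Then for every $\rho\in(0,\mu-\mu_*)$, almost surely,
\[
\|u(t)-U(t)\|_H^2\le e^{-\rho t}\qquad\text{for all sufficiently large }t.
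\]
\end{theorem}

\begin{proof}
Take $\kappa\in(\rho,\mu-\mu_*)$ and $\eta=(\kappa-\rho)/2$, and choose
$\theta$ as in Proposition \ref{super}. The process $\phi(Y(t))+C_2(2^n-t)$ is
a nonnegative continuous supermartingale on $[0,2^n]$. By the maximal
inequality,
\[
\PP\Big(\sup_{t\le2^n}Y(t)\ge\eta2^n\Big)
\le\frac{\phi(Y(0))+C_22^n}{\phi(\eta2^n)} .
\]
By \eqref{phi} these bounds are summable in $n$. The Borel--Cantelli lemma
shows that, almost surely, $Y(t)\le2\eta t$ for all large $t$. Now apply the
first bound in \eqref{two}.
\end{proof}

\section{Data assimilation: the additive noise case}\label{sec:add}

A constant noise coefficient needs no separate argument.

\begin{coro}
Let $G\in L_{HS}(\mathcal U,H)$ be independent of the velocity, let
\eqref{interp} hold, and let $u$ and $U$ solve \eqref{NS} and \eqref{DA}. If
\[
\frac1{\nu^2}\Big(\|G\|_{HS}^2+\frac2\nu\|f\|_{V^*}^2\Big)<\mu\le\frac\nu{c_0h^2},
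\]
then $\|u(t)-U(t)\|_H^2$ tends to zero exponentially fast, both in expectation
and almost surely.
\end{coro}

\begin{proof}
Apply Theorems \ref{main}(i) and \ref{pathwise} with $L=0$ and
$K_B=\|G\|_{HS}^2$.
\end{proof}

\begin{remark}
This contains Theorems 5.2 and 5.3 of \cite{BFLZ}, where the lower bound on
$\mu$ is $\frac2{\nu^2}\big(\|G\|_{HS}^2+\frac1\nu\|f\|_{V^*}^2\big)$.
\end{remark}

\end{document}
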